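# Finding an exact, well-conditioned local minimizer of a nearby nonconvex symmetric cone program with polynomial complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonconvex function subject to a possibly nonlinear symmetric cone constraint. We assume a strictly feasible starting point, a bounded level set, and bounded derivatives with Lipschitz second derivatives, but no constraint qualification or strict saddle property. We give a randomized barrier method that chooses a linear tilt of the objective and a constant tightening of the constraint, both of norm at most $\epsilon$, and returns an *exact* strict local minimizer of the resulting problem. Strict complementarity, constraint nondegeneracy and quadratic growth hold there with inverse-polynomial margins. In real arithmetic with spectral decompositions, the expected work is polynomial in the dimensions, a bound on the data and $1/\epsilon$. The method evaluates the objective and its first two derivatives $\mathcal O(\epsilon^{-3})$ times. We prove that this order is optimal when the data bound is a fixed constant and the dimension is unrestricted.

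## 1 Introduction

We study the problem
$$\min_x\{f(x):G(x)\in\mathcal K\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb E$ are twice differentiable and $\mathcal K$ is a symmetric cone in an $m$-dimensional space $\mathbb E$. This covers nonlinear programs with inequality constraints, and nonlinear second-order cone and semidefinite programs. It also covers $\min\{f(x):Ax=b,\ x\in\mathcal K\}$, by letting $G$ parametrize the affine subspace.

Complexity theory for such problems mostly concerns approximate second-order stationary points (SOSPs). An $(\epsilon,\sqrt\epsilon)$-SOSP can be found in $\mathcal O(\epsilon^{-3/2})$ iterations without constraints [24] and, in a scaled sense, over the nonnegative orthant [18, 25]. He and Lu [19] obtained this rate for general cones and affine constraints with a Newton-CG barrier method, as did Dvurechensky and Staudigl [13] with cubic subproblems. Bounds for other approximate second-order conditions are known over polyhedra [22] and for nonlinear semidefinite programs [4].

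These conditions are necessary for local optimality but not sufficient. For example, write the unit disk as a section of the second-order cone and take $f(x)=-x_1^2-2x_2^2$. The point $(1,0)$ satisfies the second-order condition of [19] exactly, although it maximizes $f$ on the unit circle.

There are good reasons for settling for necessary conditions. Testing local optimality is NP-hard [23], and so is finding a point near a local minimizer of a quadratic function over a polytope [1]. Even approximate SOSPs are PLS-hard to find when the tolerance is encoded in binary [20].

On the other hand, after almost every perturbation of a sufficiently smooth or semialgebraic problem, local minimizers satisfy the classical sufficient conditions [2, 11, 26]. These theorems give neither an algorithm nor margins, and quantitative forms of Sard's theorem [28] deteriorate exponentially with the dimension. Polynomial condition estimates are known for linear programs whose constraint matrix is also randomly perturbed [12]. Smoothed complexity bounds are known for convex and gradient-dominated problems [9].

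We ask for a guarantee in the sense of *backward error*: can a method solve some nearby problem to exact local optimality? This viewpoint was used for first-order stopping rules in [17], and for adaptive perturbations in linear algebra in [10]. Our nearby problems are
$$\mathrm P(c,w):\qquad \min_x\{f(x)-\langle c,x\rangle:G(x)-w\in\mathcal K\}.$$
They have the same second derivatives and the same constraint Jacobian as (1), so negative curvature and dependent constraint gradients cannot simply be perturbed away.

Under Assumption 1 below (a strictly feasible start, a bounded level set and smoothness bounds), we prove the following.

- A randomized method returns $c$ and $w\in\operatorname{int}\mathcal K$ of norm at most $\epsilon$, and an exact strict local minimizer of $\mathrm P(c,w)$. The expected number of real-arithmetic operations is polynomial in $n$, $m$, the data bound and $1/\epsilon$. The output is always correct and is strictly feasible for (1) (Theorem 1).
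- The minimizer satisfies strict complementarity, constraint nondegeneracy and quadratic growth with inverse-polynomial margins. It therefore persists, and can be tracked by Newton's method, on a ball of problems of inverse-polynomial radius (Proposition 1).
- The method makes $\mathcal O(\epsilon^{-3})$ evaluations of $f$, independently of the dimensions. In high dimension every randomized method needs $\Omega(\epsilon^{-3})$ evaluations for this task, even when the feasible set is a Euclidean ball (Theorem 2).

The perturbation is chosen by the method, and the output need not be close to a local minimizer of (1) itself. This is consistent with [1]. Unlike [19], we treat only symmetric cones. Our polynomials have large degree, and we make no claim about bit complexity.

Section 2 collects notation and facts on symmetric cones, and Section 3 defines the minimizers we seek. Section 4 develops the method. Section 5 proves the upper and lower complexity bounds.

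## 2 Notation and preliminaries

We regard $\mathbb E$ as a Euclidean Jordan algebra with product $\circ$, identity $e$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. Then $\mathcal K$ is the self-dual cone of squares, and $a\succeq b$ means $a-b\in\mathcal K$. The reader may think of symmetric matrices with $a\circ b=(ab+ba)/2$. Norms of multilinear maps are operator norms, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. We use the following facts from [14, Chapters III, IV, VI] and [27].

**(J1)** Each $a$ has a spectral decomposition $a=\sum_i a_ie_i$ in a Jordan frame $\{e_i\}$, and the ordered eigenvalues are 1-Lipschitz in $a$. The frame induces an orthogonal decomposition $\mathbb E=\bigoplus_{i\le j}\mathbb E_{ij}$. The self-adjoint map $L(a):b\mapsto a\circ b$ acts on $\mathbb E_{ij}$ as $(a_i+a_j)/2$. In particular, $\|a\circ b\|\le\|a\|\|b\|$.

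**(J2)** If a scalar function $g$ is $C^1$ near the eigenvalues of $a$, then $g(a)=\sum_i g(a_i)e_i$ is continuously differentiable near $a$. Its derivative acts on $\mathbb E_{ij}$ as $(g(a_i)-g(a_j))/(a_i-a_j)$, read as $g'(a_i)$ when $a_i=a_j$. Also $\nabla\operatorname{tr}g(a)=g'(a)$. We write $a=a_+-a_-$ and $|a|=a_++a_-$, where $a_+$ is the projection of $a$ onto $\mathcal K$.

**(J3)** Let $q$ be an idempotent and $p=e-q$. The eigenspaces of $L(q)$ for $1,\frac12,0$ give $\mathbb E=\mathbb E_q\oplus\mathbb E_{1/2}\oplus\mathbb E_p$. The space $\mathbb E_p$ is a Euclidean Jordan algebra with identity $p$ and cone $\mathcal K_p=\mathcal K\cap\mathbb E_p$. The *support* of $y\in\mathcal K$ is the sum of the $e_i$ with $y_i>0$. If $y$ has support $q$, then $\{u\in\mathcal K:\langle u,y\rangle=0\}=\mathcal K_p$.

**(J4)** For $v\in\mathbb E_{1/2}$, define $N_v(a+b+k)=2v\circ a+2p\circ(v\circ b)$, where $a\in\mathbb E_q$, $b\in\mathbb E_{1/2}$ and $k\in\mathbb E_p$. The two terms lie in $\mathbb E_{1/2}$ and $\mathbb E_p$, respectively. The Frobenius map $T_v=\exp N_v=I+N_v+N_v^2/2$ maps $\mathcal K$ onto $\mathcal K$.

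**Assumption 1.** We know $x^0\in\mathbb R^n$ and $M\ge1$ such that:

(a) $G(x^0)\succeq e/M$.

(b) Every point of $\mathcal S=\{x:G(x)\in\mathcal K,\ f(x)\le f(x^0)+1\}$ is within distance $M$ of $x^0$.

(c) On $\mathcal B=\{x:\|x-x^0\|\le M+1\}$, the first and second derivatives of $f$ and $G$ have norm at most $M$, and the second derivatives are $M$-Lipschitz.

Throughout, $\epsilon\in(0,1]$ and $N=n+m+M+1/\epsilon$. The exponent in $N^{\mathcal O(1)}$ is an absolute constant. An *evaluation* returns a function value and two derivatives. An *operation* is an evaluation, an exact real arithmetic operation or comparison, a uniform random draw, or a spectral decomposition in $\mathbb E$ or of a symmetric matrix.

**Lemma 1.**

(i) If $y\in\mathcal K$ and $p$ is an idempotent, then $\operatorname{dist}(y,\mathbb E_{e-p})^2\le2\|y\|\langle p,y\rangle$.

(ii) The map $z\mapsto|z|$ is nonexpansive. If $|z|\succeq\eta e$ with $\eta>0$, the map is smooth near $z$ and its second derivative at $z$ has norm at most $2/\eta$.

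(iii) If $y\succeq\alpha e$ with $\alpha>0$, the $k$th derivative of $y\mapsto y^{-1}$ has norm at most $k!\sqrt m/\alpha^{k+1}$.

*Proof.* (i) The map $L(p)$ has kernel $\mathbb E_{e-p}$, and its other eigenvalues are at least $1/2$. So the squared distance is at most $2\langle L(p)y,y\rangle=2\langle p,y^2\rangle$. Now use $y^2\preceq\|y\|y$.

(ii) The map $|z|=2z_+-z$ is the reflection in a convex set, hence nonexpansive. The element $u=|z|$ solves $u^2=z^2$ with $L(u)\succeq\eta I$, so it depends smoothly on $z$. Differentiating twice gives $L(u)D^2u[b,b']=b\circ b'-Du[b]\circ Du[b']$, which yields the bound.

(iii) Differentiate $y\circ y^{-1}=e$ repeatedly and use $L(y)\succeq\alpha I$. ∎

The next lemma describes the Schur complement, which is the standard local reduction of a semidefinite constraint [7].

**Lemma 2.** Fix $q$ and $p=e-q$. For $y=a+b+k$ as in (J4), with $a$ positive definite in $\mathbb E_q$, put
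$$v=\big(2L(a)|_{\mathbb E_{1/2}}\big)^{-1}b,\qquad \Sigma(y)=k-p\circ(v\circ b)\in\mathbb E_p.$$

(i) We have $y=T_v(a+\Sigma(y))$. For $k'\in\mathbb E_p$, the inclusion $y-k'\in\mathcal K$ holds if and only if $\Sigma(y)-k'\in\mathcal K_p$.

(ii) $D\Sigma(y)=\Pi_{\mathbb E_p}T_v^{-1}$.

(iii) Suppose that $p=\sum_{i\in I}e_i$, $s=\sum_{i\in I}s_ie_i$ and $a=\sum_{j\notin I}a_je_j$. Then for every $b\in\mathbb E$ with components $b_{ij}\in\mathbb E_{ij}$,
$$\langle s,D^2\Sigma(a)[b,b]\rangle=-\sum_{i\in I,\ j\notin I}\frac{s_i}{a_j}\|b_{ij}\|^2.$$

*Proof.* By (J4), $T_va=a+b+p\circ(v\circ b)$, and $T_v$ fixes $\mathbb E_p$ pointwise. This gives (i).

For (ii), the product $N_vN_{v'}$ vanishes on $\mathbb E_{1/2}\oplus\mathbb E_p$ and takes values in $\mathbb E_p$. For $a'\in\mathbb E_q$ and $k'\in\mathbb E_p$,
$$\langle k',N_vN_{v'}a'\rangle=4\langle L(k')v,L(a')v'\rangle.$$
This is symmetric in $v,v'$, because $a'$ and $k'$ have a common frame and so $L(a')$ and $L(k')$ commute. Hence $T_vT_{v'}=T_{v+v'}$, and therefore $\Sigma(T_vy')=\Sigma(y')$ for all $y'$ in the domain of $\Sigma$. Differentiate this identity at $y'=a+\Sigma(y)$, where $D\Sigma=\Pi_{\mathbb E_p}$.

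For (iii), let $b'$ be the $\mathbb E_{1/2}$-component of $b$, and let $v\in\mathbb E_{1/2}$ have components $b_{ij}/a_j$. The definition gives $D^2\Sigma(a)[b,b]=-2p\circ(v\circ b')$. Its inner product with $s$ is $-2\langle L(s)v,b'\rangle$, and (J1) completes the proof. ∎

## 3 Optimality conditions

We use a quantitative form of the classical sufficient conditions. Let $\mathcal N_{\mathcal K}(y)$ denote the normal cone of $\mathcal K$ at $y$.

**Definition 1 ($\gamma$-regular local minimizer).** Let $\gamma\in(0,1]$ and $\bar y=G(\bar x)-w$. We call $\bar x$ a $\gamma$-regular local minimizer of $\mathrm P(c,w)$ if there is a multiplier $\bar s$ with $\|\bar s\|\le1/\gamma$ such that the following hold.

(a) *KKT conditions:* $\bar y,\bar s\in\mathcal K$, $\langle\bar y,\bar s\rangle=0$ and $\nabla f(\bar x)-c=DG(\bar x)^*\bar s$.

(b) *Strict complementarity:* $\bar y+\bar s\succeq\gamma e$.

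(c) *Nondegeneracy:* $\|DG(\bar x)^*u\|\ge\gamma\|u\|$ for all $u\in\operatorname{span}\mathcal N_{\mathcal K}(\bar y)$.

(d) *Quadratic growth:* every feasible point $x$ of $\mathrm P(c,w)$ with $\|x-\bar x\|\le\gamma$ satisfies
$$f(x)-\langle c,x\rangle\ge f(\bar x)-\langle c,\bar x\rangle+\gamma\|x-\bar x\|^2.$$

For the orthant, (c) quantifies linear independence of the active gradients. Both perturbations are needed in general. A constant objective violates (d) without a tilt, and a repeated active inequality violates (c) without a shift.

**Proposition 1.** Let Assumption 1 hold, and let $\bar x\in\mathcal S$ be a $\gamma$-regular local minimizer of $\mathrm P(c,w)$. There is $\gamma'>0$ with $1/\gamma'=(N/\gamma)^{\mathcal O(1)}$ such that, for all $(c',w')$ within distance $\gamma'$ of $(c,w)$, problem $\mathrm P(c',w')$ has a strict local minimizer $x(c',w')$. This map is $1/\gamma'$-Lipschitz, and $x(c,w)=\bar x$. Newton's method for system (2) below, started at $(\bar x,\bar s)$, converges quadratically to $x(c',w')$ and a multiplier.

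*Proof.* In this proof, "bounded" means bounded by $(N/\gamma)^{\mathcal O(1)}$. By (a) and (b), the supports $p$ of $\bar s$ and $q$ of $\bar y$ sum to $e$, with $\bar s\succeq\gamma p$ and $\bar y\succeq\gamma q$. By Lemma 2, the constraint is locally $h(x,w'):=\Sigma(G(x)-w')\in\mathcal K_p$. Consider the system
$$\nabla f(x)-c'-D_xh(x,w')^*s=0,\qquad h(x,w')=0,\qquad (x,s)\in\mathbb R^n\times\mathbb E_p.\tag{2}$$

Put $J=D_xh(\bar x,w)$, and let $H$ be the Hessian of $f-\langle\bar s,h(\cdot,w)\rangle$ at $\bar x$. Condition (c) gives $JJ^*\succeq\gamma^2I$. Thus $\{h(\cdot,w)=0\}$ is locally a manifold of feasible points with tangent space $\ker J$, and (d) gives $H\succeq2\gamma I$ on $\ker J$.

It follows that $H+\kappa J^*J\succeq\gamma I$ for a bounded $\kappa$, and that the Jacobian $(d,u)\mapsto(Hd-J^*u,Jd)$ of (2) has a bounded inverse. The system and its Jacobian have bounded Lipschitz constants in $(x,s,c',w')$ on a ball of inverse-polynomial radius. The Newton–Kantorovich and implicit function theorems give the Lipschitz branch of solutions and the quadratic convergence.

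For $\gamma'$ small enough, $s\succeq\gamma p/2$ and $H+\kappa J^*J\succ0$ along the branch. So the function $f-\langle c',\cdot\rangle-\langle s,h\rangle+\frac\kappa2\|h\|^2$ has a strict local minimum at $x(c',w')$, where it equals the objective. At nearby feasible points it is at most the objective, because $\langle s,h\rangle\ge\gamma\|h\|/2$ there. ∎

## 4 A barrier based method

The method has three components. A barrier problem with a small concave term yields a second-order *sufficient* condition for one multiplier. Nondegeneracy may require a very different multiplier, so we take a short random step after which the relevant curvature is almost independent of the multiplier. A randomly perturbed linear conic problem then selects the multiplier and the active face.

### 4.1 A barrier problem with a concave term

Set
$$\delta=\frac{\epsilon}{4(M+1)^2},\qquad \tau=\frac{\epsilon}{2m},\qquad \mu=\frac{\delta\tau^3}{16mM^2},\qquad \alpha=\frac{\mu}{2M^2},$$
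and define, where $G(x)\in\operatorname{int}\mathcal K$,
$$\phi(x)=f(x)-\frac\delta2\|x-x^0\|^2+\mu\operatorname{tr}\big(G(x)^{-1}\big).$$
We use the classical inverse barrier [15] because its level sets keep the multiplier estimates polynomially bounded without a constraint qualification.

Let $\mathcal L=\{x\in\mathcal B:G(x)\in\operatorname{int}\mathcal K,\ \phi(x)\le\phi(x^0)\}$. Since $\phi(x^0)\le f(x^0)+\epsilon/4$, each $x\in\mathcal L$ satisfies $f(x)+\mu\operatorname{tr}(G(x)^{-1})\le f(x^0)+\epsilon/2$. Hence $x\in\mathcal S$ and $f(x)\ge f(x^0)-M^2$. Consequently, on $\mathcal L$,
$$\|x-x^0\|\le M,\qquad f(x)\le f(x^0)+\epsilon/2,\qquad G(x)\succeq\alpha e,\qquad \phi(x)\ge\phi(x^0)-2M^2.\tag{3}$$

To save evaluations we use a cubic model as in [24]. Let $\phi_v$ be $\phi$ with $f$ replaced by its second-order Taylor polynomial at $v$ plus $\frac M3\|x-v\|^3$. For $x,v\in\mathcal B$ with $G(x)\in\operatorname{int}\mathcal K$,
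$$\phi(x)\le\phi_v(x)-\tfrac M6\|x-v\|^3.\tag{4}$$
If $x,v\in\mathcal L$, then $G\succeq\alpha e/2$ on the ball of radius $\alpha/(2M)$ about $x$, and this ball lies in $\mathcal B$. By Lemma 1(iii), we can fix $L_\phi=N^{\mathcal O(1)}$, with $L_\phi\ge2M/\alpha$, that bounds the norm and the Lipschitz constant of $\nabla^2\phi_v$ on every such ball.

**Algorithm 1.** Set $x=v=x^0$ and repeat:

1. If $\|x-v\|>\delta/(12M)$, set $v=x$.
2. If $\|\nabla\phi_v(x)\|>\delta/2$, set $d=-\nabla\phi_v(x)/\|\nabla\phi_v(x)\|$. Otherwise, if $\lambda_{\min}(\nabla^2\phi_v(x))<-\delta/4$, let $d$ be a corresponding unit eigenvector with $\langle\nabla\phi_v(x),d\rangle\le0$. If neither holds, return $\hat x=x$.
3. Replace $x$ by $x+\delta d/(2L_\phi)$.

**Lemma 3.** Under Assumption 1, Algorithm 1 stops after $N^{\mathcal O(1)}$ iterations and $\mathcal O(M^{10}\epsilon^{-3})$ evaluations of $f$. Its output satisfies $\hat x\in\mathcal L$, $\|\nabla\phi(\hat x)\|\le\delta$ and $\nabla^2\phi(\hat x)\succeq-\frac\delta2I$.

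*Proof.* Each step has length at most $\alpha/(2M)$. By Taylor's theorem, it reduces $\phi_v(x)$ by at least $\delta^3/(96L_\phi^2)$. By (4), each change of $v$ reduces $\phi_v(x)$ by at least $\frac M6(\delta/(12M))^3$. Inductively $\phi(x)\le\phi_v(x)\le\phi(x^0)$, so all iterates lie in $\mathcal L$.

By (3) the total reduction is at most $2M^2$. Both counts follow, since $f$ is evaluated only at the points $v$. At termination $r=\|\hat x-v\|\le\delta/(12M)$. The gradients of $\phi$ and $\phi_v$ then differ by at most $\frac32Mr^2\le\delta/2$, and their Hessians by at most $3Mr\le\delta/4$. ∎

We now replace the barrier by a shifted constraint. Write $G(\hat x)=\sum_iy_ie_i$, let $I=\{i:y_i\le\tau\}$, and set
$$p=\sum_{i\in I}e_i,\quad q=e-p,\quad s_0=\sum_{i\in I}\frac{\mu}{y_i^2}e_i,\quad a_0=\sum_{j\notin I}\frac{y_j^2}{y_j+\tau}e_j,\quad w_0=G(\hat x)-a_0.\tag{5}$$
With $\Sigma$ from Lemma 2, define $h(x)=\Sigma(G(x)-w_0)\in\mathbb E_p$.

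Penalty Hessians are known to recover the curvature of the cone in the limit; see, for example, [16]. The choice of $a_0$ gives a one-sided comparison for fixed $\mu$, and it needs no gap in the spectrum of $G(\hat x)$.

**Lemma 4.** Under Assumption 1, there is a fixed power $\Lambda$ of $N$, with $\Lambda\ge\max\{N,10^3\}$, for which the following hold.

(i) On $\mathcal U=\{x:\|x-\hat x\|\le1/\Lambda\}$, the $\mathbb E_q$-component of $G(x)-w_0$ is $\succeq q/\Lambda$, and the associated map $T_v$ of Lemma 2 satisfies $\|T_v^{\pm1}\|\le2$. The first and second derivatives of $f$ and $h$ are bounded by $\Lambda$ on $\mathcal U$, and the second derivatives are $\Lambda$-Lipschitz.

(ii) We have $h(\hat x)=0$, $w_0\succeq e/\Lambda$, $\|w_0\|\le\epsilon/2$, $s_0\succeq p/\Lambda$, $\|s_0\|\le\Lambda$ and $\|\nabla f(\hat x)-Dh(\hat x)^*s_0\|\le\epsilon/4$.

(iii) For all $d\in\mathbb R^n$,
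$$\nabla^2f(\hat x)[d,d]-\langle s_0,D^2h(\hat x)[d,d]\rangle\ge\Lambda^{-1}\|d\|^2-\Lambda\|Dh(\hat x)d\|^2.$$

*Proof.* We have $a_0\succeq\tau q/2$, so (i) follows from the formula for $\Sigma$ and Assumption 1(c). Also $h(\hat x)=\Sigma(a_0)=0$. The eigenvalues of $w_0$ are $y_i\in[\alpha,\tau]$ for $i\in I$, and $\tau y_j/(y_j+\tau)\in[\tau/2,\tau]$ for $j\notin I$. Those of $s_0$ in $\mathbb E_p$ lie in $[\mu/\tau^2,\mu/\alpha^2]$.

Put $\tilde s=\mu G(\hat x)^{-2}$. Then $\|\tilde s-s_0\|\le\sqrt m\mu/\tau^2\le\delta/(16M^2)$, and
$$\nabla\phi(\hat x)=\nabla f(\hat x)-\delta(\hat x-x^0)-DG(\hat x)^*\tilde s.$$
Since $Dh(\hat x)=\Pi_{\mathbb E_p}DG(\hat x)$, the last norm in (ii) is at most $\delta+\delta M+\delta/16\le\epsilon/4$.

For (iii), let $b=DG(\hat x)d$. Lemma 3 and (J2) give
$$\frac\delta2\|d\|^2\le\nabla^2f(\hat x)[d,d]-\langle\tilde s,D^2G(\hat x)[d,d]\rangle+\sum_{i\le j}\Gamma_{ij}\|b_{ij}\|^2,\qquad\Gamma_{ij}=\mu\frac{y_i+y_j}{y_i^2y_j^2}.$$
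We split the sum into three parts.

- If $i,j\notin I$, then $\Gamma_{ij}\le2\mu/\tau^3$. These terms total at most $\delta\|d\|^2/8$.
- If $i,j\in I$, then $\Gamma_{ij}\le2\mu/\alpha^3$. These terms total at most $(2\mu/\alpha^3)\|Dh(\hat x)d\|^2$.
- If $i\in I$ and $j\notin I$, then $\Gamma_{ij}\le(\mu/y_i^2)(y_j+\tau)/y_j^2$. By Lemma 2(iii), these terms total at most $-\langle s_0,D^2\Sigma(a_0)[b,b]\rangle$.

Replacing $\tilde s$ by $s_0$ costs at most $\delta\|d\|^2/16$. By the chain rule,
$$\langle s_0,D^2h(\hat x)[d,d]\rangle=\langle s_0,D^2G(\hat x)[d,d]\rangle+\langle s_0,D^2\Sigma(a_0)[b,b]\rangle.$$
So (iii) holds once $\Lambda\ge\max\{4/\delta,2\mu/\alpha^3\}$. ∎

### 4.2 An approximate constant rank property

If a constraint Jacobian has locally constant rank, then the Lagrangian Hessian on its kernel does not depend on the choice of multiplier. This idea underlies second-order conditions under constant rank [3]. The next lemma gives a quantitative substitute at a random point.

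Let $A(\xi)=A_0+\sum_{k=1}^n\xi_kA_k$ be an affine family of $m'\times n$ matrices, and let $\sigma>0$. Put
$$B(\xi)=[\,\sigma I\ \ A(\xi)\,],\qquad \Pi(\xi)=I-B(\xi)^*\big(B(\xi)B(\xi)^*\big)^{-1}B(\xi),\qquad \varpi(\xi)=\sum_k\|\partial_k\Pi(\xi)\|.$$
Here $\Pi(\xi)$ projects onto $\ker B(\xi)$, and $\varpi(\xi)$ is computed by differentiating the formula.

**Lemma 5.**

(i) If $\xi$ is uniform on $[-\rho,\rho]^n$, then $\varpi(\xi)\le(n+m')^4/\rho$ with probability at least $1/2$.

(ii) For all $\xi$, $u$ and $d$,
$$\Big|\Big\langle u,\sum_kd_kA_kd\Big\rangle\Big|\le\varpi(\xi)\Big(\|u\|+\frac{\|A(\xi)^*u\|}{\sigma}\Big)\big(\sigma\|d\|+\|A(\xi)d\|\big)\|d\|.$$

*Proof.* (i) Along a coordinate line, each entry of $\Pi$ is a ratio of polynomials of degree at most $2m'$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2m'$ times, so its total variation is at most $4m'$. Summing over the entries and the coordinates, the mean of $\varpi$ is at most
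$$2nm'(n+m')^2/\rho\le(n+m')^4/(2\rho).$$
Markov's inequality gives the claim.

(ii) The vector $v=(-A(\xi)d/\sigma,\ d)$ lies in $\ker B(\xi)$. Differentiating $B\Pi=0$ gives $A_kd=(\partial_kB)v=-B(\partial_k\Pi)v$. Hence $|\langle u,A_kd\rangle|\le\|B^*u\|\,\|\partial_k\Pi\|\,\|v\|$. Multiply by $|d_k|\le\|d\|$ and sum over $k$. ∎

The bound in (i) does not depend on $\sigma$. This lets us take $\sigma$ much smaller than $\rho$.

### 4.3 A multiplier selection oracle

In this subsection $\mathbb E$ is any Euclidean Jordan algebra of dimension $m\le\Lambda$, where $\Lambda\ge10^3$. We will apply the result to $\mathbb E_p$. The input is a subspace $V\subseteq\mathbb E$ and an element $s_0\succeq e/\Lambda$ with $\|s_0\|\le\Lambda$.

With $\eta=\Lambda^{-9}$, we seek an idempotent $p'$ and an element $s\in\mathbb E_{p'}$ such that
$$s\succeq\eta p',\qquad\|s\|\le3\Lambda^3,\qquad\|\Pi_V(s-s_0)\|\le\Lambda^{-3},\tag{6}$$
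$$\|\Pi_Vu\|\ge\eta\|u\|\quad(u\in\mathbb E_{p'}),\qquad\|\Pi_{V^\perp}u\|\ge\eta\|u\|\quad(u\in\mathbb E_{e-p'}).\tag{7}$$
For the orthant, (7) says that $p'$ selects a well-conditioned basis. We use the following map from Douglas–Rachford splitting [21]:
$$R=2\Pi_V-I,\qquad F(z)=\tfrac12(z+R|z|)=\Pi_Vz_+-\Pi_{V^\perp}z_-.$$

**Algorithm 2.** Set $\nu=2\eta$ and repeat until (6) and (7) hold:

1. Draw $\omega$ uniformly from $[-\Lambda^{-4},\Lambda^{-4}]^m$, in orthonormal coordinates.
2. Starting from $\hat z=0$, apply $\hat z\leftarrow(\hat z-F(\hat z)+Rs_0+\omega)/(1+\nu)$ a total of $\lceil\eta^{-1}\ln(2\Lambda^3/\eta^2)\rceil$ times.
3. Set $s=\hat z_+$ and let $p'$ be its support.

**Lemma 6.** Each trial of Algorithm 2 succeeds with probability at least $1/2$.

The proof averages the derivative of a bounded monotone map, in the spirit of isolation lemmas [6]. Firm nonexpansiveness converts the resulting trace bound into a bound on the whole Jacobian.

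*Proof.* Since $z\mapsto R|z|$ is nonexpansive, so is $I-F$, and increments satisfy $\langle\Delta F,\Delta z\rangle\ge\|\Delta F\|^2$. Step 2 therefore iterates a contraction. Its fixed point $z=z(\omega)$ solves
$$F(z)+\nu z=Rs_0+\omega.\tag{8}$$

*A bound on $z$.* Put $\zeta=\omega-\nu z$. Equation (8) says that
$$z_+-s_0-\zeta\in V^\perp,\qquad z_--s_0+\zeta\in V.\tag{9}$$
These two vectors are orthogonal, and $\langle z_+,z_-\rangle=0$. Hence
$$\Lambda^{-1}\|z\|\le\langle s_0,|z|\rangle=\|s_0\|^2+\langle\zeta,z\rangle-\|\zeta\|^2\le\Lambda^2+\|\omega\|\|z\|.$$
As $\|\omega\|\le\Lambda^{-7/2}$, we get $\|z\|\le2\Lambda^3$. The iteration count then gives $\|\hat z-z\|\le\eta^2$. Together with (9), this proves the last two inequalities in (6).

*Two averages.* From $\Delta\omega=\Delta F+\nu\Delta z$ and $\nu\le1$ we obtain
$$\langle\Delta\omega,\Delta z\rangle\ge\|\Delta F\|^2+\nu\|\Delta z\|^2\ge\max\{\nu\|\Delta z\|^2,\ \tfrac12\|\Delta\omega\|^2\}.$$
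So $z(\cdot)$ is Lipschitz. Its Jacobian $Z$ exists almost everywhere and satisfies
$$\langle Zv,v\rangle\ge\nu\|Zv\|^2,\qquad\langle Zv,v\rangle\ge\tfrac12\|v\|^2\qquad\text{for all }v.\tag{10}$$
For any Lipschitz vector field $W$ on the cube, integration along coordinate lines shows that the mean of $\operatorname{div}W$ is at most $m\Lambda^4\sup\|W\|\le\Lambda^5\sup\|W\|$. We use this twice.

First take $W=\nu z$. Summing the first inequality of (10) over an orthonormal basis gives $\|\nu Z\|^2\le\operatorname{tr}(\nu Z)$. The mean of the right side is at most $4/\Lambda$. Thus $\|\nu Z\|>1/2$ has probability at most $16/\Lambda$.

Next take $W=g(z)$, where $g(r)=\nu\arctan(r/\nu)$, so that $\|W\|\le2\nu\sqrt m$. By (J2), $Dg(z)$ is positive semidefinite, and (10) gives $\operatorname{div}W\ge\frac12\operatorname{tr}Dg(z)\ge0$. If $z$ has an eigenvalue in $[-\nu,\nu]$, then $\operatorname{div}W\ge1/4$. This event therefore has probability at most $16\Lambda^{-7/2}$.

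*Conclusion.* With probability at least $1/2$, we have $|z|\succeq\nu e$ and $\|Z\|\le1/(2\nu)$. Then $F$ is smooth near $z$, and (8) gives $(DF(z)+\nu I)Z=I$. So the least singular value of $DF(z)$ is at least $2\nu-\nu=2\eta$.

On the segment from $z$ to $\hat z$, all eigenvalues have modulus at least $\eta$. This gives $s\succeq\eta p'$. By Lemma 1(ii) it also gives $\|DF(\hat z)-DF(z)\|\le\eta$, so the least singular value of $DF(\hat z)$ is at least $\eta$. By (J2), $DF(\hat z)$ equals $\Pi_V$ on $\mathbb E_{p'}$ and equals $\Pi_{V^\perp}$ on $\mathbb E_{e-p'}$. This proves (7). ∎

### 4.4 The method for problem (1)

With $\Lambda$ from Lemma 4, set
$$\eta=\Lambda^{-9},\qquad\rho=\Lambda^{-21},\qquad\sigma=\Lambda^{-40},\qquad t=\Lambda^{-88}.$$

**Algorithm 3.**

1. Run Algorithm 1, and form $p,q,s_0,w_0$ and $h$ as in (5).
2. Let $A(\xi)=Dh(\hat x)+D^2h(\hat x)[\xi,\cdot]$. Draw $\xi$ uniformly from $[-\rho,\rho]^n$ until $\varpi(\xi)\le\Lambda^4/\rho$. Set $\bar x=\hat x+\xi$ and $J=Dh(\bar x)$.
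3. Let $V\subseteq\mathbb E_p$ be spanned by the eigenvectors of $JJ^*$ with eigenvalues greater than $\sigma^2$. Run Algorithm 2 in $\mathbb E_p$ on $(V,s_0)$ to obtain $s$ and $p'$. Set $q'=p-p'$.
4. Return $\bar x$, together with
$$c=\nabla f(\bar x)-J^*s,\qquad w=w_0+h(\bar x)-tq'.$$

If $p=0$, we take $\xi=0$ and $s=p'=q'=0$. The analysis below covers this case as well.

## 5 Complexity results

### 5.1 Evaluation and operation complexity

We first show that the curvature bound of Lemma 4 survives the change of multiplier. Let
$$H=\nabla^2f(\bar x)-\langle s,D^2h(\bar x)\rangle,\qquad \Delta(d)=\operatorname{dist}(Jd,\mathbb E_{q'}).$$

**Lemma 7.** Under Assumption 1, for all $d\in\mathbb R^n$,
$$H[d,d]\ge\frac1{2\Lambda}\|d\|^2-\Lambda^{77}\Delta(d)^2.$$

*Proof.* Write $\Delta=\Delta(d)$. We have $\|\xi\|\le\Lambda^{-20}$ and $\|J-A(\xi)\|\le\frac12\Lambda n\rho^2\le\sigma$. By the choice of $V$, also $\|\Pi_{V^\perp}J\|\le\sigma$.

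Let $b$ be the projection of $Jd$ onto $\mathbb E_{q'}$. By (7), $\eta\|b\|\le\|\Pi_{V^\perp}b\|\le\sigma\|d\|+\Delta$. Therefore
$$\|Jd\|\le\Lambda^{-31}\|d\|+2\Lambda^9\Delta.\tag{11}$$
Since $\|Dh(\hat x)-J\|\le\Lambda^{-19}$, Lemma 4(iii) yields
$$\nabla^2f(\hat x)[d,d]-\langle s_0,D^2h(\hat x)[d,d]\rangle\ge(\Lambda^{-1}-8\Lambda^{-37})\|d\|^2-8\Lambda^{19}\Delta^2.\tag{12}$$

Write $s-s_0=u+u'$ with $u\in V^\perp$ and $u'\in V$. By (6), $\|u\|\le4\Lambda^3$ and $\|u'\|\le\Lambda^{-3}$. Moreover, $\|A(\xi)^*u\|\le2\sigma\|u\|$. Lemma 5(ii), with $\varpi(\xi)\le\Lambda^{25}$, and (11) give
$$\begin{aligned}|\langle u,D^2h(\hat x)[d,d]\rangle|&\le12\Lambda^{28}\big(2\sigma\|d\|+\|Jd\|\big)\|d\|\\&\le24\Lambda^{-3}\|d\|^2+24\Lambda^{37}\Delta\|d\|\\&\le2\Lambda^{-2}\|d\|^2+144\Lambda^{76}\Delta^2.\end{aligned}$$
The contribution of $u'$ is at most $\Lambda^{-2}\|d\|^2$. The Hessian of $f-\langle s,h\rangle$ is $4\Lambda^4$-Lipschitz, so moving from $\hat x$ to $\bar x$ costs at most $4\Lambda^{-16}\|d\|^2$. Subtract these three errors from (12) and use $\Lambda\ge10^3$. ∎

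**Theorem 1.** Let $\mathcal K$ be a symmetric cone, let Assumption 1 hold, and let $\epsilon\in(0,1]$. Algorithm 3 terminates with probability one, and the following hold.

(i) The output satisfies $\|c\|\le\epsilon$, $\|w\|\le\epsilon$, $w\in\operatorname{int}\mathcal K$ and $f(\bar x)\le f(x^0)+\epsilon$.

(ii) The point $\bar x$ is a $\gamma$-regular local minimizer of $\mathrm P(c,w)$, with $1/\gamma=N^{\mathcal O(1)}$. In particular, it is strictly feasible for (1).

(iii) The method makes $\mathcal O(M^{10}\epsilon^{-3})$ evaluations of $f$, and the expected number of operations is $N^{\mathcal O(1)}$.

*Proof.* Termination and (iii) follow from Lemmas 3, 5(i) and 6. Each random loop needs at most two trials on average, and steps 2–4 evaluate $f$ only once.

For (i), use Lemma 4(ii) and the decomposition $s-s_0=u+u'$ above:
$$\|c\|\le\frac\epsilon4+\Lambda(1+\Lambda)\|\xi\|+\sigma\|u\|+\Lambda\|u'\|\le\frac\epsilon4+3\Lambda^{-2}\le\epsilon.$$
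Also $\|w-w_0\|\le\Lambda^{-19}+\Lambda t\le\Lambda^{-2}$, which gives both claims on $w$. The bound on $f(\bar x)$ follows from (3) and $\|\xi\|\le\Lambda^{-20}$.

We now verify Definition 1 with $\gamma=t/2$. Let $T$ be the Frobenius map associated with $G(\bar x)-w_0$, and let $a\succeq q/\Lambda$ be the $\mathbb E_q$-component of that element. Since $\mathcal K$ is self-dual, $T^*$ also maps $\mathcal K$ onto itself. By Lemma 2,
$$\bar y=G(\bar x)-w=T(a+tq'),\qquad J=\Pi_{\mathbb E_p}T^{-1}DG(\bar x).$$
The element $a+tq'$ has support $e-p'$ and satisfies $a+tq'\succeq t(e-p')$. Put $\bar s=(T^*)^{-1}s$, so that $\|\bar s\|\le6\Lambda^3\le1/\gamma$.

*KKT conditions.* Both $\bar y$ and $\bar s$ lie in $\mathcal K$, and $\langle\bar y,\bar s\rangle=\langle a+tq',s\rangle=0$. Moreover, $DG(\bar x)^*\bar s=J^*s=\nabla f(\bar x)-c$.

*Strict complementarity.* By (J3), $\bar y$ and $\bar s$ have a common frame. Let $k$ be one of its elements, so $\|k\|=1$.

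If $\langle k,\bar y\rangle=0$, then $T^*k\in\mathcal K_{p'}$. Hence $T^*k\preceq2p'\preceq(2/\eta)s$, which gives $\bar s\succeq(\eta/2)k$.

Otherwise $\langle k,\bar s\rangle=0$, so $T^{-1}k\in\mathcal K_{e-p'}$. Hence $T^{-1}k\preceq2(e-p')\preceq(2/t)(a+tq')$, which gives $\bar y\succeq(t/2)k$. In both cases the eigenvalue of $\bar y+\bar s$ belonging to $k$ is at least $\gamma$.

*Nondegeneracy.* By (J3), $\operatorname{span}\mathcal N_{\mathcal K}(\bar y)=(T^*)^{-1}\mathbb E_{p'}$. For $\bar u=(T^*)^{-1}u$ with $u\in\mathbb E_{p'}$, the choice of $V$ and (7) give
$$\|DG(\bar x)^*\bar u\|=\|J^*u\|\ge\sigma\|\Pi_Vu\|\ge\sigma\eta\|u\|\ge\tfrac12\sigma\eta\|\bar u\|\ge\gamma\|\bar u\|.$$

*Quadratic growth.* Let $x=\bar x+d$ be feasible for $\mathrm P(c,w)$, with $\|d\|\le t$. Then $x\in\mathcal U$, and Lemma 2(i) gives
$$Y:=h(x)-h(\bar x)+tq'\in\mathcal K_p.$$
We have $\|Y\|\le2\Lambda t$ and $\|Y-tq'-Jd\|\le\frac\Lambda2\|d\|^2$. Lemma 1(i), applied in $\mathbb E_p$, therefore gives
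$$\Delta(d)^2\le8\Lambda t\langle p',Y\rangle+\Lambda^2t^2\|d\|^2.$$
The function $f-\langle c,\cdot\rangle-\langle s,h\rangle$ has gradient zero and Hessian $H$ at $\bar x$. In addition, $\langle s,h(x)-h(\bar x)\rangle=\langle s,Y\rangle\ge\eta\langle p',Y\rangle$. Taylor's theorem and Lemma 7 now yield
$$\begin{aligned}f(x)-f(\bar x)-\langle c,d\rangle&\ge\tfrac12H[d,d]-\Lambda^4t\|d\|^2+\eta\langle p',Y\rangle\\&\ge\Big(\frac1{4\Lambda}-\Lambda^{79}t^2-\Lambda^4t\Big)\|d\|^2+\big(\eta-4\Lambda^{78}t\big)\langle p',Y\rangle\\&\ge\frac1{8\Lambda}\|d\|^2.\end{aligned}$$
This proves (ii). ∎

**Remark 1.**

(i) If $x^0$ is only feasible, apply Theorem 1 to $G+(\epsilon/m)e$ with tolerance $\epsilon$. Provided the relaxed problem satisfies Assumption 1(b) and (c) with some $M\ge m/\epsilon$, this gives a regular local minimizer of some $\mathrm P(c,w)$ with $\|c\|\le\epsilon$ and $\|w\|\le2\epsilon$. Feasibility for (1) is then lost.

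(ii) As in [19], the objective may be singular on the boundary. Keep the assumptions on $x^0$, $\mathcal S$ and $G$, and suppose that $f\ge f(x^0)-M^2$ on $\mathcal S$. Suppose also that, for each $\beta\in(0,1]$, the smoothness bounds on $f$ hold with constant $(2M/\beta)^{\mathcal O(1)}$ on balls in $\mathcal B$ where $G\succeq\beta e$. Run Algorithm 1 on $\phi$ in place of $\phi_v$. Smoothness of $f$ is then used only where $G\succeq\alpha e/2$, so Theorem 1 holds with the evaluation bound replaced by $N^{\mathcal O(1)}$.

(iii) Suppose that every strict local minimizer of every $\mathrm P(c,w)$ with $\|c\|,\|w\|\le\epsilon$ has $f$-value within $\beta$ of the optimal value of (1). Then Algorithm 3 returns a feasible $\beta$-optimal point. No assumption on saddle points is needed.

### 5.2 A matching lower bound on evaluations

We now show that the exponent 3 cannot be reduced in a dimension-free bound. In particular, the exponent $3/2$ of [19] is unattainable for exact local optimality of a nearby problem.

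**Theorem 2.** There are absolute constants $M_0,c_0,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ there are a dimension $n=\epsilon^{-\mathcal O(1)}$ and a distribution of $C^\infty$ functions $f$ on $\mathbb R^n$ such that:

(i) Assumption 1 holds with $M=M_0$, $x^0=0$, $G(x)=(1.7,x)$ and $\mathcal K$ the second-order cone.

(ii) Consider any randomized algorithm that obtains $f$ and all its derivatives at no more than $c_0\epsilon^{-3}$ points. With probability at least $1/2$, its output is not a local minimizer of any $\mathrm P(c,w)$ with $\|c\|,\|w\|\le\epsilon$.

We use randomly rotated chains as in [8], with negative curvature along the chain as in [5]. A bounded set accommodates only about $\epsilon^{-2}$ links of length $\epsilon$. We therefore join about $1/\epsilon$ chains so that completing one releases all earlier ones.

*Proof.* Notation in this proof is independent of Section 4.

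*Step 1: construction.* Fix even $C^\infty$ functions $\theta,\psi,\chi,\varphi:\mathbb R\to[0,1]$ that are nondecreasing on $[0,\infty)$, constant on $[1.1,\infty)$, and satisfy:

- $\theta=\psi=0$ on $[0,1]$, and $\theta(r)=\psi(r)=\exp(-1/(r-1))$ on $(1,1.02]$;
- $\theta=1$ on $[1.04,\infty)$, and $\psi_*:=\min_{[1.02,1.08]}\psi'>0$;
- $\chi=0$ on $[0,1.05]$, and $\chi=1$ on $[1.08,\infty)$;
- $\varphi(r)=10^{-5}\cosh(10r)$ on $[0,1.08]$.

On $[0,1.02]$ these functions satisfy
$$\theta''\ge10\theta',\qquad\psi''\ge10\psi',\qquad\varphi''\ge10\varphi',\qquad\theta'\le1-\theta.\tag{13}$$
Put $\theta_*=\theta(1.02)$. Let $\Gamma:[0,1]\to[0,1]$ be smooth, convex and nondecreasing, and vanish exactly on $[0,\theta_*/2]$. Choose absolute constants $\kappa,\nu\in(0,1/2]$, in this order, so that
$$2.2\,\kappa\max\varphi'<\psi_*,\qquad1.1\,\nu<\psi_*,\qquad\nu<\kappa\varphi''(0)\min\{\theta_*,\Gamma(\theta_*)\}.\tag{14}$$

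Let $\epsilon_0=\nu/400$ and $k=\lfloor\nu/(200\epsilon)\rfloor$. The variables are $\ell_t$ and $v_{t,i}$, for $1\le t\le k$ and $1\le i\le k^2$. Write $u_{t,i}=10kv_{t,i}$, and set $u_{t,0}=\ell_0=2$. Define
$$a_t=\frac1{k^2}\sum_i\theta(u_{t,i}),\qquad R_t=\frac1{k^2}\sum_i\theta(u_{t,i-1})\varphi(u_{t,i})+\Gamma(a_t)\varphi(\ell_t),\qquad R_{k+1}=0.$$
Starting from $U_0=\kappa R_1$, let
$$U_t=(1-\theta(\ell_t))U_{t-1}+3t\,\theta(\ell_t)+\psi(\ell_t)+\kappa\chi(\ell_t)R_{t+1},\tag{15}$$
and put $U=U_k$. By induction, $0\le U_t\le3t+2$.

Let $Q$ be a uniformly random $n\times(k^3+k)$ matrix with orthonormal columns. Fix a smooth cutoff $\zeta$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Set
$$f(x)=\frac1k\Big(\frac\nu2\|x\|^2-\zeta(\|x\|)\,U(Q^Tx)\Big).$$

Call an index $t\ge1$ *raised* if $|\ell_t|\ge1$. For any other $t\ge1$, we have $U_t=U_{t-1}$ locally. At most nine indices are raised when $\|x\|\le3$. The first two derivatives of $R_t$ are $\mathcal O(1)$, and its third derivative is $\mathcal O(k)$. So $U/k$ and its first three derivatives are bounded by absolute constants on that ball. This proves (i).

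*Step 2: every local minimizer of a perturbed problem has $|\ell_k|\ge1$.* Suppose that $x$ is a local minimizer of $\mathrm P(c,w)$ with $\|c\|,\|w\|\le\epsilon$, and that $|\ell_k|<1$ at $Q^Tx$. Since $U$ is even in each variable, we may assume that all variables are nonnegative.

Write $w=(w_1,\bar w)$, so the feasible set is $\|x-\bar w\|\le1.7-w_1$. Then $\|x\|<\sqrt3$, and at most two indices are raised. For some $\nu'\ge0$ we have $\nabla f(x)-c+\nu'(x-\bar w)=0$. With $\lambda=\nu+k\nu'$, this gives
$$\|x-Q\nabla U/\lambda\|\le k\epsilon/\nu+\epsilon\le0.01.\tag{16}$$
The second-order necessary condition shows that $\nabla^2U$ has at most one eigenvalue greater than $\lambda$. If $\|x\|<1.69$, the constraint is inactive, so $\lambda=\nu$ and $\nabla^2U\preceq\nu I$.

Let $j\ge0$ be the last index with $\ell_j\ge1.04$. Let $t$ be the last raised index, with $t=0$ if there is none. Then $j\le t<k$. Call a variable *live* if the corresponding partial derivative of $U$ is nonzero. By (15), the live variables are among $\ell_{j+1}$, the block $v_{j+1,\cdot}$, and the raised $\ell_i$ with $i\ge j$. Each live $\ell_i$ is less than $1.1$, and the live part of the block has norm at most $0.11$. By (16), the component of $x$ orthogonal to all live columns of $Q$ has norm at most $0.01$.

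If $\|x\|\ge1.69$, the squares of the live $\ell_i$ therefore sum to more than $2.84$. This requires two live raised indices and a live $\ell_{j+1}$ that is not raised. Hence
$$\|x\|\ge1.69\quad\Longrightarrow\quad 0.6\le\ell_{j+1}<1\ \text{ and }\ t>j+1.\tag{17}$$
In that case (16) gives $0.59\lambda\le\partial_{\ell_{j+1}}U\le\kappa\max\varphi'$. So $1.1\lambda<\psi_*$ in all cases, by (14).

We claim that $\ell_t>1.08$. Suppose not, so that $t\ge1$. Locally $U=U_t$. With $b=\kappa\chi(\ell_{t-1})\Gamma(a_t)$,
$$\partial_{\ell_t}U=\theta'\,(3t-U_{t-1})+\psi'+(1-\theta)b\varphi'+\kappa\chi'R_{t+1},$$
where the scalar functions are evaluated at $\ell_t$. All four terms are nonnegative. By (16), their sum lies in $[0.99\lambda,1.09\lambda]$. Thus $\psi'(\ell_t)<\psi_*$, which forces $\ell_t<1.02$. Then $\chi$ vanishes near $\ell_t$, and (13) gives
$$\partial^2_{\ell_t}U\ge10\,\partial_{\ell_t}U-2\theta'b\varphi'\ge8\,\partial_{\ell_t}U\ge7\lambda.$$
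This rules out $\|x\|<1.69$, so (17) applies.

Near the point, $U$ then depends on $\ell_{j+1}$ only through a nonnegative multiple of $(1-\theta(\ell_t))\varphi(\ell_{j+1})$, with a coefficient that involves neither variable. By (13) and (16),
$$\partial^2_{\ell_{j+1}}U\ge10\,\partial_{\ell_{j+1}}U\ge5\lambda,\qquad|\partial_{\ell_t}\partial_{\ell_{j+1}}U|\le\partial_{\ell_{j+1}}U\le1.01\lambda.$$
Both eigenvalues of this $2\times2$ block of $\nabla^2U$ exceed $\lambda$. This contradiction proves the claim.

It follows that $j=t$. By (17), $\|x\|<1.69$, and so $\nabla^2U\preceq\nu I$. Locally, $U$ is $\kappa R_{t+1}$ plus a function of $\ell_t$. There are two cases.

- If some $u_{t+1,i}\le1.02$, take the first such $i$. Every term of $R_{t+1}$ has nonnegative second derivative in $v_{t+1,i}$, and the $i$th term contributes at least $100\,\theta_*\varphi''(0)$.
- Otherwise $a_{t+1}\ge\theta_*$. Since $\ell_{t+1}<1$, the second derivative of $R_{t+1}$ in $\ell_{t+1}$ is at least $\Gamma(\theta_*)\varphi''(0)$.

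By (14), each case contradicts $\nabla^2U\preceq\nu I$.

*Step 3: the variables are revealed one group at a time.* Let $k'=\lfloor\theta_*k^2/2\rfloor$. For $t=1,\dots,k$ in turn, list the groups
$$\{v_{t,1}\},\ \dots,\ \{v_{t,k'}\},\ \{v_{t,k'+1},\dots,v_{t,k^2},\ell_t\}.$$
There are $K=k(k'+1)\ge\theta_*k^3/2$ groups. Consider the open set where all variables in groups $i,i+1,\dots$ have modulus less than $1/(10k)$. On this set, $U$ does not depend on the groups after $i$. This follows because $\theta$, $\psi$ and $\chi$ vanish on $[-1,1]$, and $\Gamma$ vanishes on $[0,\theta_*/2]$.

Fix the random choices of an algorithm that makes fewer than $K$ queries, and treat its output as one more query. Consider an oracle that answers query $i$ using $U$ with all groups after $i$ set to zero. Under this oracle, query $i$ depends only on the columns of $Q$ in groups before $i$.

Given those columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-k^3-k$. Its inner product with a query of norm at most 3 has modulus at least $1/(10k)$ with probability at most
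$$2\exp\big(-(n-k^3-k)/(1800k^2)\big).$$
For a suitable $n=k^{\mathcal O(1)}$, a union bound excludes all these events with probability at least $1/2$. Queries of norm greater than 3 receive the same answer from both oracles.

On this event the modified run coincides with the true run. The output then has norm greater than 3, or has $|\ell_k|<1/(10k)$. In the first case it is infeasible, and in the second Step 2 shows that it is not a local minimizer. Since $K=\Omega(\epsilon^{-3})$, statement (ii) follows. ∎
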